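\documentclass[12pt,reqno]{amsart}
\usepackage{fullpage,amssymb,times,stmaryrd,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Counting and finding the hidden independent components of a probabilistic source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The latent independent weight $\lambda(P)$ of a distribution $P$ on $\{0,1\}^d$ is the largest weight that a product distribution can carry in a mixture representation of $P$. For strictly positive $P$, Pearson and Lladser showed that it is attained at a vertex of one of $2^d$ polyhedra, and computed it in about $2^{d^2}$ operations. We characterize the locally optimal product components of every source, with zeros and non-binary alphabets allowed, and determine their largest possible number. In the binary case this number is $d!$, and all $d!$ may be globally optimal. We list the optimal components in $O(d^5\,d!)$ operations. We also find a component of weight at least $\lambda(P)^{1+\epsilon}$ in $(C/\epsilon)^{d/2}$ operations, which is polynomial in the size of $P$ for fixed $\epsilon$. Under the $k\times k$ Clique Hypothesis, $\lambda(P)$ cannot be computed in time $2^{o(d\log d)}$, even to relative error $d^{-6}$.
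\end{abstract}

\section{Introduction}

Draw three balls, without replacement, from an urn with three balls labeled $0$ and three labeled $1$. The distribution $P$ of the resulting string gives probability $1/20$ to each of $000$ and $111$, and $3/20$ to each of the other six outcomes. Although the draws are dependent,
\begin{equation}\label{eq:urn}
P=\tfrac{8}{15}\cdot Be(3/4)\otimes Be(1/2)\otimes Be(1/4)+\tfrac{7}{15}\cdot R,
\end{equation}
where $Be(q)$ is the Bernoulli distribution with mean $q$, and $R$ is a probability distribution. We will see that no product distribution can be given a weight above $8/15$. The product of the marginals of $P$, for instance, only reaches $2/5$. On the other hand, $P$ is exchangeable, so permuting the factors in~\eqref{eq:urn} gives six different components of the largest weight.

This suggests a question: \textit{how many competing independent components can a source have, and how hard is it to find the heaviest?}

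Pearson and Lladser~\cite{PL} call the largest weight the \emph{latent independent weight} $\lambda(P)$. For $P>0$ on $\{0,1\}^d$, they reduce its computation to $2^d$ maximization problems over polyhedra, and their main theorem says that each maximum occurs at a vertex. This yields an algorithm with $O(d^4(2^{d+1}e/d)^d)$ operations. They do not treat sources with zeros or larger alphabets, and they leave open both the number of vertices and the possibility of efficient approximation.

In this article we address these four points. Theorem~\ref{thm:main} gives a necessary and sufficient condition for a product component to be locally optimal, for every source on a finite product space. It also gives the exact maximum number of such components, which is $d!$ for binary strings. Theorem~\ref{thm:exact} lists all optimal components of a binary source in $O(d^5\,d!)$ operations, which is best possible up to the polynomial factor. Theorem~\ref{thm:ptas} is a polynomial-time approximation scheme for $\ln(1/\lambda(P))$ and for $1-\lambda(P)$. These three results are unconditional. Theorem~\ref{thm:hard} shows that, under a complexity hypothesis, the exponent $d\log d$ is needed even to find the value $\lambda(P)$ accurately.

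\subsection{Related Work}

Latent weights for general classes of models are studied in~\cite{PL2}. The complement $1-\lambda(P)$ is the \emph{mixture index of fit} of Rudas, Clogg and Lindsay~\cite{RCL} for the independence model, which Xi and Lindsay~\cite{XL} compute by nonlinear programming. The problem is also a form of rank-one underapproximation. Gillis and Glineur~\cite{GG} prove a matrix version NP-hard, and credit the logarithmic change of variables to Levin. Their reduction uses two large alphabets, and does not cover binary strings.

We borrow several tools. The volume argument of Lemma~\ref{lem:vertices} is standard for regular subdivisions, and the contact sets in Section~\ref{sec:extremal} form the classical staircase triangulation~\cite{DRS}. For two alphabets, the vertex count is that of dual transportation polyhedra~\cite{BR}. What we add is that the bound persists for local optima when $P$ has zeros, and that all the vertices can be locally optimal at once, or even globally optimal in the binary case. Our exact algorithm adapts Seidel's convex hull algorithm~\cite{Sei}. Our approximation scheme grows a list of candidates one coordinate at a time and bounds its size through a Gram matrix. Both ideas were used by Bakshi et al.~\cite{Bak} to find a product quantum state of nearly maximal fidelity. Our lower bound starts from a problem of Lokshtanov, Marx and Saurabh~\cite{LMS}.

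\section{Locally Optimal Independent Components}

Fix integers $n_1,\ldots,n_d\ge1$, and let
\[\Omega:=\prod_{i=1}^d\{0,\ldots,n_i\},\qquad n:=\sum_{i=1}^d n_i,\qquad M:=\frac{n!}{n_1!\cdots n_d!}.\]
In the binary case $n=d$ and $M=d!$. A \emph{source} is a non-zero function $P:\Omega\to[0,\infty)$. We do not insist on total mass one, since rescaling $P$ only rescales the weights below. Let $\cQ$ be the set of product probability distributions on $\Omega$, and define
\[w_P(Q):=\min_{\omega:\,Q(\omega)>0}\frac{P(\omega)}{Q(\omega)},\qquad \lambda(P):=\max_{Q\in\cQ}w_P(Q).\]
Thus $w_P(Q)$ is the largest $w$ with $wQ\le P$. The maximum exists because the set of pairs $(w,Q)$ with $0\le wQ\le P$ is compact. Point masses show that $\lambda(P)\ge\max_\omega P(\omega)>0$.

We call $Q\in\cQ$ an \emph{optimal} component if $w_P(Q)=\lambda(P)$, and a \emph{locally optimal} one if $w_P(Q)>0$ and $Q$ is a local maximizer of $w_P$ on $\cQ$. The \emph{contact set} of $Q$ is
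\[T_Q:=\{\omega\in\supp Q\mid P(\omega)=w_P(Q)\,Q(\omega)\}.\]

We identify $\omega\in\Omega$ with the vector in $\R^n$ whose coordinates are the indicators $\llbracket\omega_i=a\rrbracket$, for $1\le i\le d$ and $1\le a\le n_i$. Then $\conv\Omega$ is a product of simplices, of volume $1/(n_1!\cdots n_d!)$, and the mean $m(Q)\in\R^n$ lists the marginals of $Q$. A \emph{box} is a non-empty set $B_1\times\cdots\times B_d\subset\Omega$. The product measures whose support is a box $B$ are the functions that equal $e^{\ell}$ on $B$, with $\ell$ affine, and vanish elsewhere.

\subsection{A Test for Local Optimality}

\begin{lemma}\label{lem:test}
Let $Q\in\cQ$ have support $B$, and suppose that $w_P(Q)>0$. Then $Q$ is locally optimal if and only if
\begin{enumerate}
\item[(i)] $B$ is maximal among the boxes contained in $\supp P$, and
\item[(ii)] $m(Q)$ is an interior point of $\conv T_Q$, relative to the affine hull of $B$.
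\end{enumerate}
In this case $Q$ is a strict local maximizer of $w_P$.
\end{lemma}
\begin{proof}
Let $w:=w_P(Q)$ and $\mu:=wQ$. To show that $Q$ is not locally optimal, it suffices to find product measures $\mu_t\le P$, of mass greater than $w$, that converge to $\mu$ as $t\downarrow0$.

If (i) fails, some symbol can be added to some $B_i$ without taking the box out of $\supp P$. Giving this symbol a small mass $t$ in the $i$-th factor of $\mu$ produces such a $\mu_t$. If (ii) fails, there is an affine $\ell$, non-constant on $B$, with $\ell(m(Q))=0$ and $\ell\le0$ on $T_Q$. Since $\mu<P$ on $B\setminus T_Q$, we have $\mu_t:=\mu e^{t\ell}\le P$ for small $t>0$. Its mass is $w\,\E_Qe^{t\ell}>w$, by the strict form of Jensen's inequality.

Conversely, assume (i) and (ii), and let $Q'\ne Q$ be close to $Q$ in $\cQ$. Then $\supp Q'\supset B$. If the inclusion is strict, (i) gives $w_P(Q')=0$. Otherwise $Q'=Qe^\ell/\E_Qe^\ell$, where $\ell$ is affine, $\ell(m(Q))=0$, and $\|\ell\|:=\max_B|\ell|$ is positive and tends to zero as $Q'\to Q$. By (ii), there is $c>0$ such that $m(Q)\pm c(\omega-m(Q))\in\conv T_Q$ for all $\omega\in B$. Hence $\max_{T_Q}\ell\ge c\|\ell\|$. Evaluating $P/Q'$ where this maximum occurs, we obtain
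\[w_P(Q')\le w\,e^{-c\|\ell\|}\,\E_Qe^\ell\le w\,e^{-c\|\ell\|}(1+\|\ell\|^2)<w\]
once $\|\ell\|<\min\{1,c\}$.
\end{proof}

\subsection{Geometric Bounds}

For $b:\Omega\to\R$, consider the polyhedron
\[\Pi(b):=\{\ell:\R^n\to\R\text{ affine}\mid \ell\le b\text{ on }\Omega\}\subset\R^{n+1}.\]
A point $\ell\in\Pi(b)$ is a vertex exactly when $T(\ell):=\{\omega\mid\ell(\omega)=b(\omega)\}$ affinely spans $\R^n$. In the binary case, the polyhedron attached to $\omega$ in~\cite{PL} is the facet $\ell(\omega)=\ln P(\omega)$ of $\Pi(\ln P)$, under the parametrization $\ell(\nu)=\ln P(\omega)+\sum_{i:\nu_i\ne\omega_i}y_i$. The next lemma therefore bounds the vertices of all $2^d$ polyhedra together.

\begin{lemma}\label{lem:vertices}
$\Pi(b)$ has at most $M$ vertices.
\end{lemma}
\begin{proof}
If $\ell\ne\ell'$ are vertices, then $\ell-\ell'$ is non-negative on $T(\ell)$ and non-positive on $T(\ell')$. It cannot vanish on an open set, so $\conv T(\ell)$ and $\conv T(\ell')$ have disjoint interiors. Each contains an $n$-dimensional simplex with integer vertices, and so has volume at least $1/n!$. All of them lie in $\conv\Omega$, whose volume is $M/n!$.
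\end{proof}

When $P$ has zeros, $w_P$ is discontinuous and the locally optimal components may have many different supports. Nevertheless, a single bound covers all of them.

\begin{lemma}\label{lem:count}
Every source has at most $M$ locally optimal components.
\end{lemma}
\begin{proof}
Suppose first that $P>0$. By Lemma~\ref{lem:test}, a locally optimal $Q$ has full support, and $\ln(w_P(Q)Q)$ is a vertex of $\Pi(\ln P)$. This vertex determines $Q$, so Lemma~\ref{lem:vertices} applies.

Now let $P$ be arbitrary, with distinct locally optimal components $Q_1,\ldots,Q_r$. They are strict local maximizers. Hence there are disjoint closed balls $U_j\subset\cQ$, centered at $Q_j$, such that $w_P<w_P(Q_j)$ on the sphere $\Sigma_j$ bounding $U_j$. For $\eta>0$, the function
\[w_{P+\eta}(Q)=\Big(\max_\omega\frac{Q(\omega)}{P(\omega)+\eta}\Big)^{-1}\]
is continuous, and it decreases pointwise to $w_P$ as $\eta\downarrow0$. The open sets $\{w_{P+\eta}<w_P(Q_j)\}$ thus increase and cover the compact set $\Sigma_j$. For small $\eta$ and every $j$, it follows that
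\[\max_{\Sigma_j}w_{P+\eta}<w_P(Q_j)\le w_{P+\eta}(Q_j).\]
So the positive source $P+\eta$ has a locally optimal component inside each $U_j$, and $r\le M$.
\end{proof}

\subsection{Extremal Sources}\label{sec:extremal}

\begin{lemma}\label{lem:sharp}
For small $\rho>0$, the source $P(\omega)=\rho^{2^{\omega_1+\cdots+\omega_d}-1}$ has $M$ locally optimal components.
\end{lemma}
\begin{proof}
There are $M$ bijections $t$ from $\{(i,a)\mid1\le i\le d,\ 1\le a\le n_i\}$ to $\{1,\ldots,n\}$ that are increasing in $a$ for each $i$. Fix one, and define
\[\kappa_i(a):=\sum_{a'=1}^a2^{t(i,a')-1},\qquad \mu(\omega):=\prod_{i=1}^d\rho^{\kappa_i(\omega_i)},\qquad Q:=\mu/\mu(\Omega).\]
We use the linear coordinates $\tau_{t(i,a)}:=\llbracket\omega_i\ge a\rrbracket$ on $\R^n$. The exponent of $\rho$ in $\mu(\omega)$ is a sum of $\omega_1+\cdots+\omega_d$ distinct powers of two. For $\rho<1$ it follows that $\mu\le P$, with equality exactly at the $n+1$ outcomes of the form $\tau=(1,\ldots,1,0,\ldots,0)$. These make up $T_Q$, so
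\[\conv T_Q=\{1\ge\tau_1\ge\cdots\ge\tau_n\ge0\}.\]
If $s=t(i,a)$, the coordinate $\tau_s$ of $m(Q)$ is $Q(\omega_i\ge a)$. It is asymptotic to $\rho^{\kappa_i(a)}$ as $\rho\downarrow0$, and $2^{s-1}\le\kappa_i(a)<2^s$. For small $\rho$, therefore, $m(Q)$ satisfies all the displayed inequalities strictly, and $Q$ is locally optimal by Lemma~\ref{lem:test}. Different bijections give different contact sets, and hence different components.
\end{proof}

In the binary case, the urn of the Introduction does more. Identify outcomes with subsets $S$ of $[d]:=\{1,\ldots,d\}$. For each permutation $\sigma$ of $[d]$, let
\[Q_\sigma:=\bigotimes_{i=1}^dBe\Big(1-\frac{\sigma(i)}{d+1}\Big),\qquad\text{and let}\qquad W_d(S):=\frac{d!}{(d+1)^d}\binom{d}{|S|}.\]
We say that $S$ is a \emph{segment} of $\sigma$ if $\sigma(S)=\{1,\ldots,|S|\}$, the empty set included. We write $D(Q\|Q'):=\E_Q\ln(Q/Q')$ for the Kullback--Leibler divergence.

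\begin{lemma}\label{lem:urn}
\begin{enumerate}
\item If $S$ is a segment of $\sigma$, then $Q_\sigma(S)=W_d(S)$. Otherwise, $Q_\sigma(S)\le(1-1/d)\,W_d(S)$.
\item For each $Q\in\cQ$ there is $\sigma$ such that $w_{W_d}(Q)\le e^{-D(Q\|Q_\sigma)}$.
\end{enumerate}
Consequently, $\lambda(W_d)=1$, and the optimal components of $W_d$ are the $d!$ distributions $Q_\sigma$.
\end{lemma}
\begin{proof}
With $o_j:=(d+1-j)/j$, we have $Q_\sigma(S)=d!\,(d+1)^{-d}\prod_{i\in S}o_{\sigma(i)}$. The first statement follows from $o_1\cdots o_s=\binom ds$ and $o_{j+1}/o_j\le j/(j+1)\le1-1/d$ for $j<d$.

For the second, write $Q=\otimes_iBe(q_i)$, and choose $\sigma$ so that $q_i\ge q_j$ whenever $\sigma(i)<\sigma(j)$. Let $U$ be uniform on $(0,1)$, and let $S:=\{i\mid U<q_i\}$. This random set is a segment of $\sigma$, lies in $\supp Q$, and has the same marginals as $Q$. Since $\ln(Q_\sigma/Q)$ is affine on $\supp Q$,
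\[\ln w_{W_d}(Q)\le\E\ln\frac{W_d(S)}{Q(S)}=\E\ln\frac{Q_\sigma(S)}{Q(S)}=-D(Q\|Q_\sigma).\qedhere\]
\end{proof}

Lemmas~\ref{lem:test}--\ref{lem:urn} together give our central result.

\begin{theorem}\label{thm:main}
Let $P$ be any source on $\Omega$.
\begin{enumerate}
\item A distribution $Q\in\cQ$ is locally optimal if and only if its support $B$ is a maximal box in $\supp P$ and $m(Q)$ is interior to $\conv T_Q$ in the affine hull of $B$.
\item There are at most $M=n!/(n_1!\cdots n_d!)$ locally optimal components. If $P>0$, each comes from a vertex of $\Pi(\ln P)$, which itself has at most $M$ vertices.
\item For every $\Omega$, some positive source attains both bounds. For $\Omega=\{0,1\}^d$, the distribution $P(S)=\binom d{|S|}/\binom{2d}d$ has $d!$ globally optimal components, each of weight $(d+1)^d\,d!/(2d)!$.
\end{enumerate}
\end{theorem}

\section{Algorithms for the Independent Weight}

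From now on $\Omega=\{0,1\}^d$, and $P$ is given as a table with $2^d$ entries. As in~\cite{PL}, our upper bounds count operations on real numbers: arithmetic, comparisons and elementary functions have unit cost.

We use the following known result. A linear program whose constraint matrix has entries in $\{0,\pm1\}$ can be solved, together with its dual, in a number of operations polynomial in the dimensions of the matrix, whatever the objective and right-hand side. This is due to Tardos~\cite{Tar}; see Vavasis and Ye~\cite{VY} for real data. Each linear program below thus costs $2^{O(d)}$ operations.

\subsection{Exact Computation}

Checking a single point of $\Pi(b)$ for feasibility involves $2^d$ constraints. Seidel's sweep~\cite{Sei} avoids these checks. We give the argument in full, because we need to allow degenerate inputs and to track the dependence on $d$.

\begin{lemma}\label{lem:sweep}
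For $b:\{0,1\}^d\to\R$, the vertices of $\Pi(b)$ can be listed in $O(d^5\,d!)$ operations.
\end{lemma}
\begin{proof}
We may assume that $d\ge2$.

\emph{Perturbation.} Number the outcomes by $j(\omega)\in\{1,\ldots,2^d\}$, and let $b_\eta(\omega):=b(\omega)+\eta^{j(\omega)}$. All claims below are for sufficiently small $\eta>0$, which we treat as a symbol. A \emph{basis} is a set $T$ of $d+1$ affinely independent outcomes. We identify it with the affine function $\ell_T$ that agrees with $b_\eta$ on $T$. For $\omega\notin T$, the polynomial $b_\eta(\omega)-\ell_T(\omega)$ in $\eta$ is non-zero. So $\Pi(b_\eta)$ is simple: at a vertex $T$, the edges correspond to the $d$-subsets of $T$, and the two-dimensional faces to its $(d-1)$-subsets.

Let $z:=(\zeta,\zeta^2,\ldots,\zeta^d)$ with $\zeta:=1/(d!+2)$, and call $\ell(z)$ the \emph{height} of $\ell$. A hyperplane spanned by outcomes has an equation with integer coefficients bounded by $d!$ in absolute value. At $z$, its first non-zero term dominates the rest, so $z$ lies on no such hyperplane. Hence the height is non-constant on each edge, and the barycentric coordinates $\beta_\omega$ of $z$ in any basis $T$ are non-zero. The height $\sum_{\omega\in T}\beta_\omega b_\eta(\omega)$ is then a polynomial in $\eta$, with at most $d+2$ terms, that determines $T$. Distinct bases thus have distinct heights, which can be compared in $O(d)$ operations. Since $z$ is interior to the cube, the part of $\Pi(b_\eta)$ at or above any given height is compact.

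\emph{Preprocessing.} For each outcome $\nu$, we find the highest vertex of the facet $\ell(\nu)=b_\eta(\nu)$. By duality, its basis is the support of the minimizer of $\sum_\omega\beta_\omega b_\eta(\omega)$ over the polytope
\[\sum_\omega\beta_\omega=1,\qquad\sum_\omega\beta_\omega\,\omega=z,\qquad\beta_\omega\ge0\ \text{ for }\omega\ne\nu.\]
To find this minimizer, first minimize $\sum\beta_\omega b(\omega)$, and restrict to the optimal face by setting variables to zero according to complementary slackness. Then minimize and fix the $\beta_\omega$ one by one, in the order $j(\omega)$. All these programs have $0/1$ matrices, so the total cost is $2^{O(d)}=O(d!)$.

\emph{The sweep.} We visit the vertices in order of decreasing height. The \emph{current height} is that of the last vertex visited, and is initially $+\infty$. An edge is \emph{open} if it contains exactly one visited vertex. By compactness, an edge that ascends from a visited vertex ends at a visited vertex. So an open edge descends, either to an unvisited vertex or to $-\infty$, and it crosses a level just below the current height. That level meets the boundary of a two-dimensional face at most twice. Hence each $(d-1)$-set lies in at most two open edges.

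The \emph{candidates} are the vertices found in preprocessing, and the bases of the form $E\cup E'$, where $E,E'$ are open edges with $|E\cap E'|=d-1$. We claim that the next vertex is the highest candidate strictly below the current height, and that no such candidate exists once all vertices have been visited.

Let $T$ be the next vertex. If two edges ascend from $T$, both are open and their union is $T$. Otherwise there is $\nu\in T$ such that all edges at $T$, except possibly $T\setminus\{\nu\}$, descend. Then $T$ is the highest vertex of the facet of $\nu$. In either case $T$ is a candidate. Conversely, suppose that a candidate $E\cup E'$ is below the current height and that no unvisited vertex is higher. It lies on the line spanned by the edge $E$, at a height which that edge reaches. So it lies on the edge, is feasible, and is a vertex. This proves the claim.

\emph{Cost.} Store the open edges through each $(d-1)$-set in a search tree. Store the candidates in a priority queue, discarding those at or above the current height when they come to the top. Visiting $T$ affects only the $\binom{d+1}2$ sets of size $d-1$ contained in $T$. Each requires $O(d^3)$ operations of linear algebra, and a constant number of tree and queue updates of cost $O(d^2\log d)$. By Lemma~\ref{lem:vertices}, the total is $O(d^5\,d!)$.

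\emph{Removing the perturbation.} Setting $\eta=0$ in a visited $\ell_T$ gives a vertex of $\Pi(b)$. Every vertex $\ell$ of $\Pi(b)$ arises in this way. Indeed, for $y$ interior to $\conv T(\ell)$, the function $\ell$ uniquely maximizes the value at $y$ over $\Pi(b)$. Since $\Pi(b_\eta)\supset\Pi(b)$, some visited basis has $\ell_T(y)\ge\ell(y)$, and its limit as $\eta\downarrow0$ must be $\ell$. Repetitions are removed by sorting.
\end{proof}

\begin{theorem}\label{thm:exact}
For every source $P$ on $\{0,1\}^d$, the weight $\lambda(P)$ and all optimal components can be computed in $O(d^5\,d!)$ operations. Any algorithm that lists these components needs at least $d!$ operations on some source.
\end{theorem}
\begin{proof}
Let $Q$ be optimal, with support $B$. By Lemma~\ref{lem:test}, $\ln(\lambda(P)Q)$ is a vertex of the polyhedron $\Pi(\ln P|_B)$ of the subcube $B$. So we apply Lemma~\ref{lem:sweep} to every subcube contained in $\supp P$, single points being trivial, and keep the product measures of largest mass. The mass for $\ell(\omega)=\theta_0+\sum\theta_i\omega_i$ is $e^{\theta_0}\prod(1+e^{\theta_i})$, where $i$ ranges over the free coordinates. The subcubes are found in $2^{O(d)}$ operations, and
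\[\sum_{k=0}^d\binom dk2^{d-k}\,k!\le e^2\,d!.\]
This gives the upper bound. The lower bound follows from Theorem~\ref{thm:main}(3).
\end{proof}

\subsection{Approximation in Polynomial Time}

In this subsection $P$ has mass one, and $0<\epsilon\le1$. For $Z\in\cQ$ with $\supp Z\subset\supp P$, let $\ell$ solve the linear program
\[\text{maximize }\E_Z\ell\quad\text{over affine }\ell\text{ with }\ell\le\ln P\text{ on }\supp Z.\]
Let $\mu_Z$ equal $e^\ell$ on $\supp Z$ and vanish elsewhere. For all other $Z$, let $\mu_Z:=0$. In both cases $\mu_Z$ is a product measure with $\mu_Z\le P$. It is nearly optimal whenever $Z$ is close in divergence to an optimal component.

\begin{lemma}\label{lem:lp}
For all $Z,Q\in\cQ$, we have $\mu_Z(\Omega)\ge w_P(Q)\,e^{-D(Z\|Q)}$.
\end{lemma}
\begin{proof}
We may assume that the right side is positive, so that $\supp Z\subset\supp Q\subset\supp P$. Then $\ln(w_P(Q)Q)$ is feasible for the program, and Jensen's inequality gives
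\[\ln\mu_Z(\Omega)\ge\E_Z\ln\frac{\mu_Z}Z\ge\E_Z\ln\frac{w_P(Q)Q}Z.\qedhere\]
\end{proof}

We search for $Z$ on a grid of angles. For $\alpha\in[0,\pi/2]^j$, let $Z_\alpha:=\otimes_{i=1}^jBe(\sin^2\alpha_i)$. Let $p_i=\sin^2\gamma_i$, with $\gamma_i\in[0,\pi/2]$, be the mean of the $i$-th coordinate under $P$. For $0<r\le d$, set
\[h:=\sqrt{\epsilon r/(8d)},\qquad J:=\big\lceil\sqrt{8d/\epsilon}\,\big\rceil.\]
Let $G_i(r)$ consist of the numbers $\gamma_i+uh$, for integers $|u|\le J$, each replaced by the nearest point of $[0,\pi/2]$. The full grid can have $2^{\Theta(d\log d)}$ points for fixed $\epsilon$, so we prune it using the affinity $A(Z,Z'):=\sum_\omega\sqrt{Z(\omega)Z'(\omega)}$. Note that
\begin{equation}\label{eq:cos}
A(Z_\alpha,Z_{\alpha'})=\prod_i\cos(\alpha_i-\alpha_i')\le\prod_ie^{-(\alpha_i-\alpha_i')^2/2}.
\end{equation}
We write $P_{\le j}$ for the marginal of $P$ on the first $j$ coordinates.

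\begin{lemma}\label{lem:gram}
For $0<r\le d$ and $j\le d$, at most $e^{4d}(11/\sqrt\epsilon)^j$ points $\alpha\in G_1(r)\times\cdots\times G_j(r)$ satisfy $A(Z_\alpha,P_{\le j})\ge e^{-r}$.
\end{lemma}
\begin{proof}
Let $t:=\lceil d/r\rceil$, so that $rt\le2d$ and $th^2\ge\epsilon/8$. Consider the unit vectors $v_\alpha:=(\sqrt{Z_\alpha})^{\otimes t}$ and $v:=(\sqrt{P_{\le j}})^{\otimes t}$. Each point to be counted contributes at least $e^{-2rt}\ge e^{-4d}$ to $\sum_\alpha\langle v,v_\alpha\rangle^2$. This sum is at most the largest eigenvalue of the Gram matrix $(\langle v_\alpha,v_{\alpha'}\rangle)$, and hence at most its largest row sum.

For any real $a$, comparison with the Gaussian integral gives
\[\sum_{a'\in G_i(r)}e^{-t(a-a')^2/2}\le2+\Big(1+\frac1h\sqrt{\frac{2\pi}t}\,\Big)\le3+\sqrt{\frac{16\pi}\epsilon}\le\frac{11}{\sqrt\epsilon},\]
where the term $2$ accounts for the endpoints $0$ and $\pi/2$. By~\eqref{eq:cos}, each row sum is at most $(11/\sqrt\epsilon)^j$.
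\end{proof}

\begin{algorithm}
\caption{An approximation scheme for $\lambda(P)$}\label{alg}
\begin{algorithmic}[1]
\State Compute $\mu_Z$ for all $Z=\otimes_iBe(z_i)$ with $z_i\in\{0,p_i,1\}$; let $e^{-L_0}$ be the largest mass
\If{$L_0>0$}
\For{$r=L_0/2^u$, with $u=0,1,\ldots,\lfloor\log_2(2d+1)\rfloor$}
\State $\mathcal A_0\Leftarrow\{\text{the empty sequence}\}$
\For{$j=1,\ldots,d$}
\State $\mathcal A_j\Leftarrow\{\alpha\in\mathcal A_{j-1}\times G_j(r)\mid A(Z_\alpha,P_{\le j})\ge e^{-r}\}$
\EndFor
\State Compute $\mu_{Z_\alpha}$ for all $\alpha\in\mathcal A_d$
\EndFor
\EndIf
\State \Return the normalization of the heaviest measure computed
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ptas}
There is an absolute constant $C$ such that, for every distribution $P$ on $\{0,1\}^d$ and $0<\epsilon\le1$, Algorithm~\ref{alg} uses at most $(C/\epsilon)^{d/2}$ operations and returns $Q\in\cQ$ with
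\[P\ge\lambda(P)^{1+\epsilon}\cdot Q.\]
In particular, $1-w_P(Q)\le(1+\epsilon)(1-\lambda(P))$ and $w_P(Q)\ge\lambda(P)-\epsilon/e$.
\end{theorem}
\begin{proof}
Let $L:=\ln(1/\lambda(P))$, and let $Q^*=\otimes_iBe(q_i)$ be optimal, with $q_i=\sin^2\beta_i$ and $\beta_i\in[0,\pi/2]$. If $L=0$, then $P=Q^*$ is found in line 1. Assume that $L>0$. We use the additivity of $D$ over coordinates, and the bound
\begin{equation}\label{eq:chi}
D(Be(z)\|Be(q))\le\frac{(z-q)^2}{q(1-q)}\qquad(0<q<1).
\end{equation}
When $q_i\in\{0,1\}$, the choices below reproduce $q_i$ exactly and contribute no divergence.

\emph{The scale.} Since $P\ge\lambda(P)Q^*$, we have $|p_i-q_i|\le1-\lambda(P)\le L$. Suppose that $q_i\le1/2$, the other case being symmetric. Take $z_i=0$ if $q_i\le L$, and $z_i=p_i$ otherwise. Either way~\eqref{eq:chi} is at most $2L$. Lemma~\ref{lem:lp} now gives $L\le L_0\le(2d+1)L$, so one of the values in line 3 satisfies $L\le r\le2L$. Fix this $r$.

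\emph{A good grid point.} The inequality $Be(p_i)\ge e^{-L}Be(q_i)$ gives $A(Be(p_i),Be(q_i))\ge e^{-L/2}$. By~\eqref{eq:cos}, $|\beta_i-\gamma_i|\le\sqrt L\le Jh$. Hence we may choose $\alpha_i\in G_i(r)$ within $h$ of $\beta_i$, with $\alpha_i\le\beta_i$ if $\beta_i\le\pi/4$, and $\alpha_i\ge\beta_i$ otherwise. Then
\[|\sin^2\alpha_i-q_i|=\sin|\alpha_i-\beta_i|\cdot\sin(\alpha_i+\beta_i)\le h\sin2\beta_i=2h\sqrt{q_i(1-q_i)}.\]
By~\eqref{eq:chi}, $D(Z_\alpha\|Q^*)\le4dh^2=\epsilon r/2\le\epsilon L$.

This point survives the pruning. Indeed, Jensen's inequality gives $A(Z,Z')\ge e^{-D(Z\|Z')/2}$, so for $Z=Z_{(\alpha_1,\ldots,\alpha_j)}$,
\[A(Z,P_{\le j})\ge e^{-L/2}A(Z,Q^*_{\le j})\ge e^{-(1+\epsilon)L/2}\ge e^{-r}.\]
Thus $\alpha\in\mathcal A_d$, and Lemma~\ref{lem:lp} gives $\mu_{Z_\alpha}(\Omega)\ge e^{-(1+\epsilon)L}$, as required.

\emph{Cost.} Line 1 includes all point masses, so $L_0\le d\ln2$ and Lemma~\ref{lem:gram} applies to every $r$ in line 3. Each execution of line 6 tests at most $(2J+1)e^{4d}(11/\sqrt\epsilon)^{d-1}$ points, and each execution of line 7 solves at most $e^{4d}(11/\sqrt\epsilon)^d$ programs. Each test or program costs $2^{O(d)}$, for a total of $2^{O(d)}\epsilon^{-d/2}$.

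The last two assertions follow from $1-x^{1+\epsilon}\le(1+\epsilon)(1-x)$ and $x-x^{1+\epsilon}\le\epsilon x\ln(1/x)\le\epsilon/e$, for $0<x\le1$.
\end{proof}

\subsection{A Conditional Lower Bound}

The $k\times k$ \textsc{Clique} problem~\cite{LMS} asks whether a graph on $[k]\times[k]$ has a clique of the form $\{(u,c(u))\mid u\in[k]\}$. The $k\times k$ \emph{Clique Hypothesis} says that it cannot be solved in time $2^{o(k\log k)}$. This statement was originally derived from the Exponential Time Hypothesis. Following the recently announced refutations of the latter, Szeider proposed it as a hypothesis in its own right; see~\cite[Section 3]{SH}. In this subsection, time is measured in bit operations.

\begin{theorem}\label{thm:hard}
Under the $k\times k$ Clique Hypothesis, no algorithm approximates $\lambda(P)$ to relative error $d^{-6}$ in time $2^{o(d\log d)}$, even for positive distributions $P$ on $\{0,1\}^d$ whose entries are rationals with $O(d)$ bits.
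\end{theorem}
\begin{proof}
Consider a graph on $[k]\times[k]$, with $k\ge2$. Every $c:[k]\to[k]$ can be written as $g\circ\sigma$, with $g$ non-decreasing and $\sigma$ a permutation. There are at most $4^k$ choices of $g$. So it suffices to decide, for a fixed $g$, whether some $\sigma$ is \emph{good}, meaning that $g\circ\sigma$ defines a clique.

Let $d:=4k$, and view outcomes as quadruples $(S_1,S_2,S_3,S_4)$ of subsets of $[k]$. Call an outcome \emph{forbidden} if either
\begin{enumerate}
\item[(a)] the four sets have the same size but are not all equal, or
\item[(b)] $S_2=S_1\sqcup\{u\}$ and $S_4=S_3\sqcup\{v\}$, where $u\ne v$ and the vertices $(u,g(|S_2|))$ and $(v,g(|S_4|))$ are not adjacent.
\end{enumerate}
Let $V$ be obtained from $W_k^{\otimes4}$ by multiplying the forbidden entries by $1-1/k$.

Given permutations $\sigma_1,\ldots,\sigma_4$, call an outcome \emph{aligned} if each $S_j$ is a segment of $\sigma_j$. No aligned outcome has type (a) if and only if the four permutations coincide. If they all equal $\sigma$, an aligned outcome as in (b) has $|S_2|=\sigma(u)$ and $|S_4|=\sigma(v)$, and every pair $u\ne v$ arises from some aligned outcome. Hence no aligned outcome is forbidden if and only if the permutations coincide and are good.

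If $\sigma$ is good, Lemma~\ref{lem:urn}(1) therefore gives $Q_\sigma^{\otimes4}\le V$, so $\lambda(V)\ge1$.

Suppose instead that no permutation is good. Let $Q\in\cQ$ and $\rho:=1/(16k^3)$. Applying Lemma~\ref{lem:urn}(2) to each block gives $Q'=Q_{\sigma_1}\otimes\cdots\otimes Q_{\sigma_4}$ with
\[w_V(Q)\le w_{W_k^{\otimes4}}(Q)\le e^{-D(Q\|Q')}.\]
If some Bernoulli parameter of $Q$ differs from that of $Q'$ by more than $\rho$, Pinsker's inequality yields $w_V(Q)\le e^{-2\rho^2}\le1-\rho^2$. Otherwise, take an outcome $\omega$ that is aligned and forbidden. Each of the $4k$ factors of $Q'(\omega)$ is at least $1/(k+1)$, so
\[\frac{Q(\omega)}{Q'(\omega)}\ge1-4k(k+1)\rho\ge1-\frac1{2k}.\]
Since $V(\omega)=(1-1/k)Q'(\omega)$, we get $w_V(Q)\le1-1/(2k)\le1-\rho^2$. In all cases, then, $\lambda(V)\le1-\rho^2=1-16d^{-6}$.

The distribution $P:=V/V(\Omega)$ is positive, has entries with $O(d)$ bits, and can be built in time $2^{O(k)}$. An estimate of $\lambda(P)=\lambda(V)/V(\Omega)$ with relative error $d^{-6}$ separates the two cases. An algorithm as in the statement would thus solve $k\times k$ \textsc{Clique} in time $2^{o(k\log k)}$.
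\end{proof}

Since $\lambda(P)\ge2^{-d}$, the guarantee of Theorem~\ref{thm:ptas} with $\epsilon=d^{-7}$ gives relative error at most $d^{-6}$. Under the same hypothesis, that guarantee cannot be achieved in time $2^{O(d)}\epsilon^{-o(d)}$. In particular, there is no scheme polynomial in both $2^d$ and $1/\epsilon$.

\section{Worked Examples}

The two-patient Markov network in~\cite{PL} gives the outcomes $00,01,10,11$ the probabilities $(40,2,2,10)/54$. Here $\Pi(\ln P)$ has two vertices. The first has contact set $\{00,01,10\}$ and gives $Be(1/21)^{\otimes2}$, with weight $49/60$; this is the component reported there. The second has contact set $\{01,10,11\}$ and gives $Be(5/6)^{\otimes2}$, with weight $4/15$. Each mean lies inside its own triangle, so both components are locally optimal by Theorem~\ref{thm:main}. A local search can therefore stop at less than a third of the true weight, even for $d=2$.

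Being a vertex does not suffice for local optimality. For the source $(1,3,1,5)/10$ of~\cite{PL2}, the vertex with contact set $\{00,01,10\}$ has mean $(1/2,3/4)$, which is outside that triangle. Theorem~\ref{thm:main} discards it, and leaves $Be(5/8)\otimes Be(5/6)$, with weight $24/25$, as the only locally optimal component.

Finally, let $P$ be uniform on $\{0,1\}^3\setminus\{000,111\}$, a source excluded by the assumption $P>0$. The maximal boxes in its support are six edges of the cube, and the uniform distribution on each has weight $1/3$. So $\lambda(P)=1/3$, and the bound $3!=6$ is attained again, this time by components with six different supports.

\begin{thebibliography}{99}

\bibitem{Bak}
A.~Bakshi, J.~Bostanci, W.~Kretschmer, Z.~Landau, J.~Li, A.~Liu, R.~O'Donnell, and E.~Tang.
\newblock Learning the closest product state.
\newblock arXiv:2411.04283, 2024.

\bibitem{BR}
M.~L. Balinski and A.~Russakoff.
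\newblock Faces of dual transportation polyhedra.
\newblock {\em Mathematical Programming Study}, 22:1--8, 1984.

\bibitem{DRS}
J.~A. De~Loera, J.~Rambau, and F.~Santos.
\newblock {\em Triangulations: Structures for Algorithms and Applications}.
\newblock Springer, 2010.

\bibitem{GG}
N.~Gillis and F.~Glineur.
\newblock Using underapproximations for sparse nonnegative matrix factorization.
\newblock {\em Pattern Recognition}, 43(4):1676--1687, 2010.

\bibitem{LMS}
D.~Lokshtanov, D.~Marx, and S.~Saurabh.
\newblock Slightly superexponential parameterized problems.
\newblock {\em SIAM Journal on Computing}, 47(3):675--702, 2018.

\bibitem{SH}
MIT Hardness Group, J.~Brunner, E.~D. Demaine, F.~Frei, T.~Gomez, M.~Hecher, J.~Li, and J.~Lynch.
\newblock ETH is dead, long live SH.
\newblock arXiv:2611.02650, 2026.

\bibitem{PL}
A.~Pearson and M.~E. Lladser.
\newblock Hidden independence in unstructured probabilistic models.
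\newblock arXiv preprint, April 2020.

\bibitem{PL2}
A.~Pearson and M.~E. Lladser.
\newblock On contamination of symbolic datasets.
\newblock arXiv:2002.05592, 2020.

\bibitem{RCL}
T.~Rudas, C.~C. Clogg, and B.~G. Lindsay.
\newblock A new index of fit based on mixture methods for the analysis of contingency tables.
\newblock {\em Journal of the Royal Statistical Society, Series B}, 56(4):623--639, 1994.

\bibitem{Sei}
R.~Seidel.
\newblock Constructing higher-dimensional convex hulls at logarithmic cost per face.
\newblock In {\em Proceedings of the 18th ACM Symposium on Theory of Computing}, pages 404--413, 1986.

\bibitem{Tar}
\'E.~Tardos.
\newblock A strongly polynomial algorithm to solve combinatorial linear programs.
\newblock {\em Operations Research}, 34(2):250--256, 1986.

\bibitem{VY}
S.~A. Vavasis and Y.~Ye.
\newblock A primal-dual interior point method whose running time depends only on the constraint matrix.
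\newblock {\em Mathematical Programming}, 74:79--120, 1996.

\bibitem{XL}
L.~Xi and B.~G. Lindsay.
\newblock A note on calculating the $\pi^*$ index of fit for the analysis of contingency tables.
\newblock {\em Sociological Methods \& Research}, 25(2):248--259, 1996.

\end{thebibliography}

\end{document}
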